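# Nested Convex Bodies are Chaseable at Depth $2^{-(1/2+o(1))d^2}$, and No Deeper

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nested convex body chasing, bodies $F_1\supset F_2\supset\dots$ in $\mathbb R^d$ are revealed one at a time, and an algorithm pays for the distance it moves to stay inside them. Bansal, Böhm, Eliáš, Koumoutsos and Umboh showed that on instances inside a unit ball the cost can be bounded in terms of $d$ alone, and that following the centroid does not achieve this. We ask how much of the centroid's depth can be kept. A point of a body is $\beta$-deep if every halfspace containing it contains a $\beta$ fraction of the volume. The centroid is $1/e$-deep.

We prove that on such instances the best depth that can be held at every request, at a cost depending only on $d$, is $2^{-d^2/2\pm O(d\log d)}$. Every chasing algorithm can be modified to stay this deep at an additional cost of at most $1$. We also price a range of larger depths: for non-integer $c>0$ and large fixed $d$, staying $d^{-cd}$-deep for $n$ requests costs $\Theta(\log^{(\lfloor c\rfloor)}n)$, an iterated logarithm. The lower bounds hold even offline. We make no claims about running time.

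## 1 Introduction

An instance of *nested convex body chasing* consists of a starting point $v_0\in\mathbb R^d$ and requests $F_1\supset\dots\supset F_n$. After seeing $F_t$, an online algorithm picks $v_t\in F_t$. Its cost is $\sum_t\|v_t-v_{t-1}\|$ in a given norm. The problem is a special case of the convex body chasing problem of Friedman and Linial [FL93].

Bansal et al. [BBE+18] reduced it to *$r$-bounded* instances, whose requests lie in the ball of radius $r$ around $v_0$, and gave an algorithm of cost $O_d(r)$ for these. They also examined two rules borrowed from cutting-plane methods: move to the centroid, or to the center of the smallest enclosing ellipsoid. Both travel arbitrarily far on a sequence of flattening trapezoids.

**Chasing at Depth.** The centroid is attractive because of Grünbaum's theorem [Grü60]: any cut through it removes at least a $1/e$ fraction of the volume. The trapezoids rule out the centroid, but they leave open whether a better-chosen point has a similar guarantee. Call an algorithm *$\beta$-deep* if, for every $t$, every halfspace containing $v_t$ contains at least a $\beta$ fraction of the volume of $F_t$. Our question is the following.

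> For which $\beta$ is there a $\beta$-deep algorithm of cost $O_d(r)$ on $r$-bounded instances?

Boundedness is the right setting here. A deep point of a huge first request can be far from $v_0$ even when $v_0$ itself is feasible.

### 1.1 Connections and Related Work

**Nested Chasing.** Argue et al. [ABC+19] obtained competitive ratio $O(d\log d)$ in every norm. Bubeck et al. [BKL+20] analyzed the Steiner point and gave nearly optimal algorithms for $\ell_p$. Chen, Liang and Wang [CLW26] recently showed that the optimal ratio in $\ell_p^d$ is $\Theta(\max\{\sqrt d,d^{1-1/p}\})$.

To our knowledge, no chasing algorithm of bounded cost was known to be $\beta$-deep for any $\beta>0$. The Steiner point is not, as flat obtuse triangles show. The closest work is [ABC+19], which is explicitly guided by depth. It takes the centroid of a projection onto the wide directions, and then remains in the corresponding slice until that slice becomes empty. It has no depth guarantee in the request itself.

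We borrow the recursion on slices from [BBE+18], and the separation of wide and thin directions from [ABC+19], which builds on [LLV17]. Our lower bound iterates the alternate-and-flatten idea behind the trapezoids of [BBE+18].

**Depth in Convex Geometry.** Our notion of depth is Tukey's halfspace depth for the uniform measure. Finding deep points by Helly's theorem goes back to Rado [Rad46]. Our potential function is a weighted, homogeneous relative of the entropic barrier [BE15]. That barrier is known to approximate the logarithm of the inverse depth [BGP23].

### 1.2 Our Results

Throughout, $d\ge2$, the norm is arbitrary, and requests are compact convex sets with nonempty interior.

**Theorem 1.**

**(a)** *For every online algorithm $A$ there is a $2^{-d^2/2-O(d\log d)}$-deep online algorithm whose cost on each $r$-bounded instance exceeds that of $A$ by at most $r$.*

**(b)** *If $\beta>d^d\,2^{-d(d+1)/2}$, then for every $\Lambda$ there is a $1$-bounded instance on which every sequence of $\beta$-deep points has length at least $\Lambda$.*

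Taking $A$ from [CLW26] gives this depth at the optimal cost $O(\max\{\sqrt d,d^{1-1/p}\})\,r$ in $\ell_p^d$. So depth $2^{-d^2/2-O(d\log d)}$ is essentially free, while depth $2^{-d^2/2+O(d\log d)}$ has no finite price.

Above the threshold the cost must grow with the number of requests, but it can grow very slowly. Write $\log^{(i)}$ for the $i$-fold iterated logarithm, with $\log^{(0)}n=n$.

**Theorem 2.** *Fix a non-integer $c>0$ and a dimension $d\ge d_0(c)$. On $1$-bounded instances with a known number $n$ of requests, the least worst-case cost of a $d^{-cd}$-deep online algorithm is $\Theta(\log^{(\lfloor c\rfloor)}n)$ as $n\to\infty$. The constants depend on $c$, $d$ and the norm. The lower bound also holds offline.*

For example, in large dimension, depths $d^{-d/2}$, $d^{-3d/2}$ and $d^{-5d/2}$ cost $\Theta(n)$, $\Theta(\log n)$ and $\Theta(\log\log n)$.

The exponent $d^2/2$ arises as follows. A long run of ever flatter bodies with a common projection forces any short path to stand almost still in that projection. In effect, the path must commit to its coordinates one at a time. Using simplices, the adversary then splits the lightest vertex in two, again and again. This leaves barycentric coordinates of at most $\frac12,\frac14,\dots,2^{-d}$, whose product is $2^{-d(d+1)/2}$ (Section 4).

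The algorithm in Section 3 also commits to its coordinates in stages. The main step is to show that no sequence of shapes is substantially worse than these simplices. For this we use a potential that pays in advance for the coordinates not yet chosen.

## 2 Preliminaries

A *body* is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm and $\mathbb E_P$ for the average over $P$. Diameters and widths are Euclidean. A zero-dimensional body has volume $1$.

**Definition 3 (Depth).** The *depth* of $y$ in a body $P$ is the infimum of $\operatorname{vol}(P\cap H)/\operatorname{vol}(P)$ over closed halfspaces $H\ni y$.

Depth is affinely invariant, and it vanishes outside $P$. The centroid has depth at least $1/e$ [Grü60]. We need two more standard facts.

**Proposition 4.** *Let $y$ have depth at least $\beta>0$ in a body $P\subset\mathbb R^j$.*

**(a)** *For $p\in P$ and $0<\gamma\le1$, the point $\gamma y+(1-\gamma)p$ has depth at least $\gamma^j\beta$.*

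**(b)** *Every affine function $\lambda\ge0$ on $P$ satisfies $\lambda(y)\ge(\beta/j)\max_P\lambda$. Hence, for $0<\delta\le\beta/j$ and $p\in P$, there is $q\in P$ with $y=\delta p+(1-\delta)q$.*

*Proof.* For (a), the homothety with center $p$ and ratio $\gamma$ maps $P$ into itself, maps $y$ to the given point, and multiplies volumes by $\gamma^j$.

For (b), assume that $\lambda$ is non-constant, with maximum $1$ attained at $p'$. The set $p'+(1-s)(P-p')$ lies in $\{\lambda\ge s\}$. So $\{\lambda\le s\}$ occupies a fraction at most $1-(1-s)^j\le js$ of $P$. Taking $s=\lambda(y)$ gives the inequality. It implies that every such $\lambda$ is nonnegative at $q=(y-\delta p)/(1-\delta)$, so $q\in P$. ∎

## 3 Algorithm

We prove Theorem 1(a) and the upper bound of Theorem 2. We first observe that any deep algorithm of polynomial cost suffices.

**Lemma 5 (Reduction to Polynomial Cost).** *Suppose that a $\beta$-deep algorithm travels Euclidean distance at most $G\operatorname{diam}F_1$ after its first move, where $G\ge1$. Then, for every norm and every online algorithm $A$, there is a $(3\sqrt d\,G)^{-d}\beta$-deep algorithm whose cost on $r$-bounded instances exceeds that of $A$ by at most $r$.*

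*Proof.* By John's theorem, choose coordinates with $\|x\|\le|x|\le\sqrt d\|x\|$. The deep algorithm then has cost at most $r+2\sqrt d\,Gr\le3\sqrt d\,Gr$. Let $c_t$ and $a_t$ be its positions and those of $A$. Play $\gamma c_t+(1-\gamma)a_t$ with $\gamma=1/(3\sqrt d\,G)$. The cost bound is the triangle inequality, and the depth bound is Proposition 4(a). ∎

Theorem 1(a) therefore follows from the next statement.

**Theorem 6 (Deep Chasing).** *There is a $2^{-d^2/2-O(d\log d)}$-deep online algorithm that travels Euclidean distance $O(d^4)\operatorname{diam}F_1$ after its first move.*

### 3.1 Choosing the Coordinates in Stages

Let $P$ be a body of dimension $j$, where $0\le j\le d$. Think of it as a projection of the current request. For $y\in P$ define

$$
\Phi(P,y)=\sup_\lambda\ \frac{(\max_P\lambda)^{d-j}}{\lambda(y)^{d+1}\ \mathbb E_P\big[\lambda^{-(j+1)}\big]},
$$

where $\lambda$ ranges over the affine functions that are strictly positive on $P$. The ratio does not change when $\lambda$ is scaled, and $\Phi=1$ when $j=0$. The numerator is the advance payment for the $d-j$ missing coordinates.

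**Lemma 7 (Potential and Depth).** *If $j\ge1$ and $y\in P$ has depth $\beta$, then*

$$2^{-(d+2)}/\beta\ \le\ \Phi(P,y)\ \le\ \beta^{-1}(j/\beta)^{d-j}.$$

*Proof.* For the upper bound, normalize $\lambda(y)=1$. Then $\max_P\lambda\le j/\beta$ by Proposition 4(b). Also $\lambda\le1$ on at least a $\beta$ fraction of $P$, so $\mathbb E_P[\lambda^{-(j+1)}]\ge\beta$.

For the lower bound, let $\ell$ be a non-constant affine function with $\min_P\ell=0$, and let $s>\ell(y)$. Let $G(u)$ be the fraction of $P$ on which $\ell\le us$. A homothety centered at a zero of $\ell$ in $P$ gives $G(u)\le u^jG(1)$ for $u\ge1$. Thus $G(u)\le(1+u^j)G(1)$ for all $u\ge0$. For $\lambda=1+\ell/s$ we obtain

$$
\mathbb E_P[\lambda^{-(j+1)}]=\int_0^\infty\frac{(j+1)\,G(u)}{(1+u)^{j+2}}\,du\le 2G(1).
$$

Since $\lambda(y)\le2$ and $\max_P\lambda\ge\lambda(y)$, it follows that $\Phi(P,y)\ge2^{-(j+2)}/G(1)$. Let $s$ decrease to $\ell(y)$, and take the supremum over $\ell$. ∎

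**Lemma 8 (Stability).** *Let $j\ge1$, and let $y$ have depth at least $\beta>0$ in $P$. Let $\tilde P\subset P$ be a body with $\operatorname{vol}\tilde P\ge(1-\eta)\operatorname{vol}P$, where $\eta<(2d)^{-d}\beta$. Then $y\in\tilde P$ and $\Phi(\tilde P,y)\le2\Phi(P,y)$.*

*Proof.* Put $\kappa=1/(2d)$ and $h(p)=\kappa y+(1-\kappa)p$. By Proposition 4(a), every point of $h(P)$ has depth more than $\eta$ in $P$. No such point can be separated from $\tilde P$, so $y\in h(P)\subset\tilde P$.

Let $\lambda>0$ on $\tilde P$, with $\lambda(y)=1$. Then $\lambda'=\lambda\circ h=\kappa+(1-\kappa)\lambda$ is positive on $P$, and $\lambda'(y)=1$. Moreover,

$$
\max_{\tilde P}\lambda\le\frac{\max_P\lambda'}{1-\kappa},\qquad
\mathbb E_{\tilde P}[\lambda^{-(j+1)}]\ge(1-\kappa)^j\,\mathbb E_P[\lambda'^{-(j+1)}],
$$

where the second inequality restricts the integral to $h(P)$. Hence $\Phi(\tilde P,y)\le(1-\kappa)^{-d}\Phi(P,y)\le2\Phi(P,y)$. ∎

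The next lemma is the core of the proof.

**Lemma 9 (Extension).** *Let $P'\subset\mathbb R^{j+k}$ be a body, with $k\ge1$ and $j+k\le d$. Let $\pi$ be the projection onto the first $j$ coordinates, let $P=\pi P'$, and let $y\in P$ have finite potential. Then there is $y'\in P'$ with $\pi y'=y$ and*

$$
\Phi(P',y')\le\binom{j+k}{k}(k+1)^{d-j-k}\,\Phi(P,y).
$$

*Proof.* Let $E$ be the space of affine functions on $\mathbb R^{j+k}$. Let $E_+$ be the open cone of those that are strictly positive on $P'$, and let $E_0$ be the subspace of those that factor through $\pi$. Put $M=\binom{j+k}k\Phi(P,y)$. For $p\in P'$ and $\lambda\in E_+$ define

$$
G_p(\lambda)=\left(\frac{\lambda(p)^{d-j-k}}{M\ \mathbb E_{P'}[\lambda^{-(j+k+1)}]}\right)^{1/(d+1)}.
$$

The denominator is an average of log-convex functions of $\lambda$, so it is log-convex. Thus $G_p$ is log-concave. It is also positively homogeneous of degree $1$, and therefore concave.

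*Step 1: functions of the old coordinates.* We show that $G_p(\lambda)\le\lambda(y)$ for $\lambda\in E_0\cap E_+$. By the definition of $\Phi(P,y)$, it suffices to prove

$$
\mathbb E_{P'}[\lambda^{-(j+k+1)}]\ \ge\ \binom{j+k}{k}^{-1}(\max_P\lambda)^{-k}\ \mathbb E_P[\lambda^{-(j+1)}].\tag{1}
$$

The argument is in the style of Rogers and Shephard [RS58]. Let $C$ and $C'$ be the cones generated by $P\times\{1\}$ and $P'\times\{1\}$. Extend $\lambda$ linearly to them, so that

$$\int_Ce^{-\lambda}=j!\int_P\lambda^{-(j+1)},\qquad \int_{C'}e^{-\lambda}=(j+k)!\int_{P'}\lambda^{-(j+k+1)}.$$

Let $f$ be the largest $k$-volume of a fiber of $P'$, attained over $u\in P$. Since $C'$ is a convex cone, its fiber over any point of $C+s(u,1)$ has volume at least $s^kf$. Integrating over $s$ gives

$$
\int_{C'}e^{-\lambda}\ \ge\ f\int_0^\infty ks^{k-1}\int_{C+s(u,1)}e^{-\lambda}\ ds\ =\ \frac{f\,k!}{\lambda(u)^k}\int_Ce^{-\lambda}.
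$$

Together with $\operatorname{vol}P'\le f\operatorname{vol}P$, this proves (1).

*Step 2: one point $p$.* By Step 1, the open convex set $\{(\lambda,s):\lambda\in E_+,\ s<G_p(\lambda)\}$ misses the subspace $\{(\lambda,\lambda(y)):\lambda\in E_0\}$. By the Hahn–Banach theorem, it misses a hyperplane containing that subspace. This hyperplane is not vertical, because the constant function $1$ lies in $E_0\cap E_+$. So it is the graph of a linear functional $T$ on $E$, with $T\ge G_p$ on $E_+$ and $T(\lambda)=\lambda(y)$ on $E_0$.

Since $T(1)=1$, the functional $T$ is evaluation at some point $y_p$, and $\pi y_p=y$. Since $T>0$ on $E_+$, we have $y_p\in P'$. Thus $\lambda(y_p)\ge G_p(\lambda)$ for all $\lambda\in E_+$.

*Step 3: all points $p$.* Let $\theta=(k+1)^{(d-j-k)/(d+1)}$, and define

$$
Y_p=\{x\in P':\ \pi x=y,\ \ \theta\lambda(x)\ge G_p(\lambda)\text{ for all }\lambda\in E_+\}.
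$$

These are compact convex subsets of a $k$-dimensional affine space. Take $p_0,\dots,p_k\in P'$, with average $\bar p$. Positivity of $\lambda$ gives $\lambda(p_i)\le(k+1)\lambda(\bar p)$, so $G_{p_i}\le\theta G_{\bar p}$. Hence $y_{\bar p}$ lies in all of $Y_{p_0},\dots,Y_{p_k}$.

By Helly's theorem, some $y'$ lies in every $Y_p$. This says exactly that $\Phi(P',y')\le\theta^{d+1}M$. ∎

### 3.2 Deep Chasing Algorithm

Fix the parameters

$$
M_*=(6d)^d\,2^d\,d!\,2^{\binom d2},\qquad \beta_*=\frac{2^{-(d+2)}}{M_*},\qquad \delta=\frac{\beta_*}{d},\qquad \eta=\frac{\beta_*}{2(2d)^d}.
$$

Note that $\beta_*=2^{-d^2/2-O(d\log d)}$. For a subspace $L$, let $\pi_L$ be the orthogonal projection onto $L^\perp$.

**Algorithm.** The algorithm is recursive. A *call* $(L,y)$, with $y\in L^\perp$, handles a stretch of consecutive requests and serves them inside the slices $S_t=F_t\cap(y+L)$. The call is *valid with bound $M$* if, throughout its stretch:

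- $y\in\pi_LF_t$ and $\Phi(\pi_LF_t,y)\le M$;
- $\operatorname{vol}(\pi_LF_t)$ is at least half of its first value.

The top call is $(\mathbb R^d,0)$, which is valid with bound $1$. A call with $L=\{0\}$ stays at $y$. We say that a procedure has *rate* $g$ if, on calls valid with bound $M_*$ whose subcalls are also valid with this bound, it travels at most $g$ times the diameter of the first slice, not counting the move to its first point.

The procedure $\mathrm{Chase}_1$ serves each request separately, by applying Lemma 9 with $P=\pi_LF_t$ and $P'=F_t$. It has rate $n$. All other procedures work in phases, as follows. They use an inner procedure of some rate $g\ge1$, and they set $\varepsilon=1/(2g)$.

**Description of a phase.** Let $D$ be the diameter of the slice at the first request of the phase, and put $\tau=\varepsilon D/\sqrt d$. We maintain a subspace $L'\subset L$, initially $\{0\}$.

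**Thin Directions.** When $F_t$ arrives, look for a unit vector in $L$, orthogonal to $L'$, along which $S_t$ has width at most $\tau$. Add it to $L'$, and repeat while this is possible. As $L'$ is spanned by orthonormal thin directions,

$$
\text{two points of $S_t$ that differ by a vector of $L'$ are at distance at most $\varepsilon D$.}\tag{2}
$$

If $L'=L$, the phase ends, and $F_t$ becomes the first request of a new phase. By (2), this cannot happen at the first request of a phase.

**Steps.** Otherwise, a new *step* begins at $F_t$ in three cases:

- the phase has just begun;
- $L'$ has changed;
- $\operatorname{vol}(\pi_{L'}F_t)$ is less than $1-\eta$ times its value at the start of the current step.

At the start of a step, apply Lemma 9 to $P=\pi_LF_t$ and $P'=\pi_{L'}F_t$ to obtain $y'$. The requests of the step are passed to the inner procedure as the call $(L',y')$.

This defines three kinds of procedure.

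- $\mathrm{Chase}_{m+1}$ uses $\mathrm{Chase}_m$ as its inner procedure.
- $\mathrm{Chase}_\infty$ uses itself, with the rate $g_*$ fixed below. The recursion ends because $\dim L'<\dim L$.
- $\mathrm{Deep}$ is used only for the top call, and has $\mathrm{Chase}_\infty$ as its inner procedure. It replaces $\eta$ by $1/5$ in its own steps, and takes $y'$ to be the centroid of $\pi_{L'}F_t$.

**Analysis.** We bound the depth first and then the distance.

**Claim 10 (Depth).** *Starting from the top call, every call made by these procedures is valid with bound $M_*$. All of them are $\beta_*$-deep, and for fixed $m$ the procedure $\mathrm{Chase}_m$ is $d^{-(m-1)d}2^{-O_m(d)}$-deep.*

*Proof.* Follow a chain of nested calls. Suppose it fixes $k_1,k_2,\dots$ new dimensions, and write $j_i=k_1+\dots+k_i$. We show by induction that the $i$-th link multiplies the bound by at most

$$
2\binom{j_i}{k_i}(k_i+1)^{d-j_i},\tag{3}
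$$

except that the first link of $\mathrm{Deep}$ contributes $(6d)^d$.

First we check that these products never exceed $M_*$. There are at most $d$ links, and the binomial coefficients multiply to at most $d!$. Since $k_i+1\le2^{k_i}$ and $\sum_ik_i(d-j_i)\le\binom d2$, the remaining factors multiply to at most $2^{\binom d2}$.

At the start of a step, Lemma 9 gives (3) without the factor $2$. The resulting potential is at most $M_*$, so $y'$ is $\beta_*$-deep by Lemma 7. Lemma 8 then shows that the potential at most doubles during the step. The volume condition for validity holds by the definition of a step.

In a step of $\mathrm{Deep}$, the centroid $y'$ keeps depth at least $1/e-1/5>1/6$ in $\pi_{L'}F_t$. By Lemma 7, its potential is at most $6(6k_1)^{d-k_1}\le(6d)^d$.

At the end of a chain all $d$ dimensions are fixed, and Lemma 7 turns the bound on $\Phi(F_t,v_t)$ into depth $\beta_*$. For $\mathrm{Chase}_m$, a chain has at most $m$ links, and the last one has $d-j_i=0$. The product of the factors (3) is then at most $2^mm^d(d+1)^{(m-1)d}$, which gives the last assertion. ∎

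**Claim 11 (Cost).** *If the inner procedure has rate $g$, then the phase procedure has rate $4Q$, where*

$$Q=d+\eta^{-1}d^2\ln(16d^2g/\delta).$$

*For $\mathrm{Deep}$, the same holds with $\eta$ replaced by $1/5$.*

*Proof.* We first show that a phase has at most $Q$ steps. Consider the part of a phase in which $L'$ is fixed, and put $k=\dim L-\dim L'$. Define

$$U_t=\operatorname{vol}(\pi_LF_t),\qquad V_t=\operatorname{vol}(\pi_{L'}F_t),\qquad W_t=\operatorname{vol}_k(\pi_{L'}S_t).$$

Thus $W_t$ is the volume of the fiber of $\pi_{L'}F_t$ over $y$. We claim that

$$
2^{-d}\,U_tW_t\le V_t\le\delta^{-d}\,U_tW_t.\tag{4}
$$

This is trivial when $L=\mathbb R^d$. Otherwise, for each $u\in\pi_LF_t$, the fiber over $(u+y)/2$ contains a translate of half the fiber over $y$. This gives the left inequality. By Lemma 7 and Proposition 4(b), the fiber over $y$ contains a translate of $\delta$ times any other fiber. This gives the right inequality.

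The $k$-dimensional set $\pi_{L'}S_t$ has all its widths between $\tau$ and $D$. Choosing vertices one at a time gives a simplex inside it with successive heights at least $\tau/2$. Hence $(\tau/2d)^k\le W_t\le D^k$. Also, $U_t$ varies by a factor of at most $2$. By (4), $V_t$ therefore varies by a factor of at most

$$2^{d+1}\delta^{-d}\big(2d^{3/2}/\varepsilon\big)^d\le(16d^2g/\delta)^d.$$

Between the starts of consecutive steps, $V_t$ drops by a factor of at least $e^{\eta}$. Since $L'$ takes at most $d$ values in the phase, there are at most $Q$ steps.

By (2), the inner call of a step travels at most $g\varepsilon D=D/2$. The move that leaves the step costs at most $D$. So a phase costs at most $2QD$. By (2) again, $D$ at least halves from each phase to the next, and summing proves the claim. ∎

*Proof of Theorem 6.* For the $\mathrm{Chase}$ procedures, $4Q\le K\ln(2g)$ for some $K=K(d)$ with $4\le K\le2^{O(d^2)}$. Set $g_*=K^2$, so that $K\ln(2g_*)\le g_*$. By Claim 11 and induction on $\dim L$, the procedure $\mathrm{Chase}_\infty$ has rate $g_*$. Hence $\mathrm{Deep}$ has rate $O(d^2\ln(dg_*/\delta))=O(d^4)$. It is $\beta_*$-deep by Claim 10. ∎

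*Proof of the upper bound in Theorem 2.* Let $m=\lfloor c\rfloor+1$. By Claim 10, $\mathrm{Chase}_m$ is $d^{-cd}$-deep when $d$ is large, because $c>m-1$. The rates satisfy $g_1=n$ and $g_{i+1}=K\ln(2g_i)$. Thus $g_m=O(\log^{(m-1)}n)$. ∎

## 4 Lower Bounds for Deep Paths

The instances in this section consist of simplices and do not depend on the algorithm. We build them in the unit cube and measure Euclidean length. Rescaling and changing the norm affect only the constants.

A *path* for $\Delta_1\supset\dots\supset\Delta_N$ is a sequence of points $x_t\in\Delta_t$. Let $s_a(x_t)$ be the sum of the $a$ smallest barycentric coordinates of $x_t$ in $\Delta_t$. We write $\exp^{(i)}$ for the iterated exponential.

**Proposition 12.** *Let $m\ge1$, let $k_0,\dots,k_m$ be positive integers with sum $d$, and let $\varepsilon>0$. Put*

$$a_i=1+k_{i+1}+\dots+k_m,\qquad \sigma_i=\frac1{(k_0+1)\cdots(k_i+1)}.$$

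*There is a constant $C$ such that, for every $\Lambda\ge1$, some nested sequence of at most $\exp^{(m-1)}(C\Lambda)$ simplices in $[0,1]^d$ has the following property. Every path of length less than $\Lambda$ contains a point $x$ with $s_{a_i}(x)\le\sigma_i+\varepsilon$ for all $i=0,\dots,m$.*

We deduce the theorems first and prove the proposition afterwards.

*Proof of Theorem 1(b).* Take $m=d-1$ and all $k_i=1$. Every path of length less than $\Lambda$ contains a point whose $d$ smallest barycentric coordinates, suitably ordered, satisfy $\lambda_i\le b_i:=2^{-i}+\varepsilon$ for $i=1,\dots,d$. This point lies in the halfspace $\sum_i\lambda_i/b_i\le d$.

In these coordinates the simplex is $\{\lambda\ge0:\sum_i\lambda_i\le1\}$. So the halfspace contains a fraction at most $d^d\prod_ib_i$ of it. As $\varepsilon\to0$, this tends to $d^d2^{-d(d+1)/2}$, which is less than $\beta$. ∎

*Proof of the lower bound in Theorem 2.* The sum of $a$ given barycentric coordinates of a uniform point in a $d$-simplex is distributed as the $a$-th smallest of $d$ independent uniform numbers in $[0,1]$. By a union bound,

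$$
s_a(x)\le\sigma\quad\Longrightarrow\quad x\text{ has depth at most }\binom da\sigma^a.\tag{5}
$$

Let $m=\lfloor c\rfloor+1$ and $k=\lceil d/\ln d\rceil$. Apply Proposition 12 with $k_0=\dots=k_{m-1}=k$ and $k_m=d-mk$. Choose $\varepsilon$ so that $\sigma_{m-1}+\varepsilon\le k^{-m}$.

By (5), every path of length less than $\Lambda$ contains a point of depth at most

$$2^dk^{-m(d-mk)}=d^{-(m-o(1))d}.$$

For large $d$ this is less than $d^{-cd}$, because $c<m$. With $n$ requests available, we may take $\Lambda=C^{-1}\log^{(m-1)}n$ and pad the instance by repeating its last request. ∎

It remains to construct the instances. A *target* is a finite set $\mathcal T$ of pairs $(a,\sigma)$ with $a\ge1$. A point *meets* it if $s_a\le\sigma$ for each pair. A nested sequence of simplices is *$(\mathcal T,\Lambda)$-hard* if every path of length less than $\Lambda$ has a point that meets $\mathcal T$. The sequence is *$\nu$-regular* if $\operatorname{vol}\Delta_1\ge\nu$ and $\operatorname{vol}\Delta_{t+1}\ge\nu\operatorname{vol}\Delta_t$ for all $t$.

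**Lemma 13 (Lifting).** *Given $k,l\ge1$ and $\nu,\varepsilon\in(0,1)$, there are $\nu'>0$ and $C$ with the following property. Let $\Lambda\ge1$, and take a $\nu$-regular $(\mathcal T,\Lambda)$-hard sequence of $N$ simplices in $[0,1]^k$. Then there is a $\nu'$-regular $(\mathcal T',\Lambda)$-hard sequence of at most $\Lambda C^N$ simplices in $[0,1]^{k+l}$, where*

$$\mathcal T'=\{(a+l,\ \sigma+\varepsilon):(a,\sigma)\in\mathcal T\}.$$

*Proof.* For a simplex $\Delta$ with vertices $p_0,\dots,p_k$ and centroid $z$, put $w_i=(1-\frac\varepsilon2)p_i+\frac\varepsilon2z$. For $h>0$ define

$$
T(\Delta,i,h)=\operatorname{conv}\big(\Delta\times\{0\}\ \cup\ \{(w_i,he_1),\dots,(w_i,he_l)\}\big).
$$

This is a simplex of volume $h^l\operatorname{vol}(\Delta)\,k!/(k+l)!$ that projects onto $\Delta$. It approximately splits the vertex $p_i$ into $l+1$ vertices.

Replace each $\Delta_t$ by $R=\lceil2\Lambda k^k/(\varepsilon\nu^N)\rceil$ *rounds*. A round consists of the requests $T(\Delta_t,i,h)$ for $i=0,\dots,k$. The height $h$ starts at $1$ and is multiplied by $\gamma$ after every request, where $0<\gamma\le\varepsilon\nu/(6k)$ is fixed. There are $NR(k+1)\le\Lambda C^N$ requests. The sequence is $\nu'$-regular with $\nu'=\nu\gamma^lk!/(k+l)!$.

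*The requests are nested.* Let $T(\Delta,i,h)$ be followed by $T(\Delta',i',\gamma h)$, and let $w,w'$ be their apex positions in $\mathbb R^k$. We have $\Delta'\subset\Delta$ and $\operatorname{vol}\Delta'\ge\nu\operatorname{vol}\Delta$. So the centroid of $\Delta'$ has depth at least $\nu/e$ in $\Delta$. By Proposition 4(b), its barycentric coordinates in $\Delta$ are at least $\nu/(3k)$. Those of $w'$ are therefore at least $\gamma$.

It follows that $w'=\gamma w+(1-\gamma)q$ for some $q\in\Delta$. Each new apex then satisfies

$$(w',\gamma he_b)=\gamma(w,he_b)+(1-\gamma)(q,0)\in T(\Delta,i,h).$$

*The sequence is hard.* Consider a path of length less than $\Lambda$. For each $t$, choose a round of $\Delta_t$ in which the path travels less than $\Lambda/R$. Let $y_t\in\Delta_t$ be the projection of the first point of that round. The points $y_t$ form a path of length less than $\Lambda$, so one of them meets $\mathcal T$. Fix this $t$.

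Let $i$ index the smallest barycentric coordinate of $y_t$. Let $x$ be the point of the chosen round that serves $T(\Delta_t,i,h)$, and let $y$ be its projection. Given $(a,\sigma)\in\mathcal T$, let $I\ni i$ index $a$ smallest coordinates of $y_t$. Let $\lambda_I$ be the affine function that sums these coordinates, so that $\lambda_I(y_t)\le\sigma$.

The simplex $\Delta_t$ has volume at least $\nu^N$ and lies in the unit cube. All its widths are therefore at least $\nu^Nk^{-k}$. Since $0\le\lambda_I\le1$ on $\Delta_t$,

$$
\lambda_I(y)\le\lambda_I(y_t)+\frac{\Lambda/R}{\nu^Nk^{-k}}\le\sigma+\frac\varepsilon2.
$$

Finally, $\lambda_I(w_i)\ge1-\varepsilon/2$. So the total weight that $x$ puts on the $l$ apexes and the $a$ vertices indexed by $I$ is at most $\lambda_I(y)+\varepsilon/2$. Hence $s_{a+l}(x)\le\sigma+\varepsilon$, and $x$ meets $\mathcal T'$. ∎

*Proof of Proposition 12.* We may assume $\varepsilon<1$. Start with the single standard $k_0$-simplex. All of its points meet the target $\{(1,\sigma_0)\}$.

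For $i=1,\dots,m$, apply Lemma 13 with $l=k_i$ and error $\varepsilon/m$. Since $s_1\le s_{k_i+1}/(k_i+1)$, after the $i$-th application we may add the pair $(1,\sigma_i+i\varepsilon/m)$ to the target. The final target implies all the required inequalities.

The regularity constants do not depend on $\Lambda$. The numbers of requests thus satisfy $N_0=1$ and $N_i\le\Lambda C_i^{N_{i-1}}$, with each $C_i$ independent of $\Lambda$. This gives $N_m\le\exp^{(m-1)}(C\Lambda)$. ∎

**Lower bounds for lazy algorithms.** The centroid and ellipsoid rules in [BBE+18] move only when their position becomes infeasible. Our lower bounds also cover every algorithm that behaves this way and always moves to a $\beta$-deep point. As in [BKL+20, Proposition A.1], a thin coordinate forces it to move.

Place the instance away from $v_0$, and take $\gamma<\beta/d$ in the last lifting. Each request then lies in the part of its predecessor where an apex has weight at most $\gamma$. By Proposition 4(b), that part contains no $\beta$-deep point of the predecessor. So the algorithm moves at every request.

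In the plane, Proposition 12 and (5) show that every such rule with $\beta>1/4$ pays $\Omega(n)$. On triangles, both rules of [BBE+18] choose the centroid, which has depth $4/9$. Their failure is thus shared by every rule that picks comparably deep points.

## References

[ABC+19] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019.

[BBE+18] N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh. Nested convex bodies are chaseable. *SODA*, 2018. arXiv:1707.05527.

[BE15] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[BGP23] S. Brazitikos, A. Giannopoulos, and M. Pafis. Threshold for the expected measure of random polytopes. *Math. Ann.*, 2023.

[BKL+20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020. arXiv:1811.00999.

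[CLW26] Z. Chen, Y. Liang, and X. Wang. Chasing nested convex bodies optimally. arXiv:2612.21049, 2026.

[FL93] J. Friedman and N. Linial. On convex body chasing. *Discrete Comput. Geom.* 9:293–321, 1993.

[Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10:1257–1261, 1960.

[LLV17] I. Lobel, R. Paes Leme, and A. Vladu. Multidimensional binary search for contextual decision-making. *EC*, 2017.

[Rad46] R. Rado. A theorem on general measure. *J. London Math. Soc.* 21:291–300, 1946.

[RS58] C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *J. London Math. Soc.* 33:270–281, 1958.
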